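# A short proof of the primal characterization of nonanticipative dual bounds for chance-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmed, Luedtke, Song and Xie introduced two Lagrangian dual bounds for chance-constrained programs with finitely many scenarios and compact scenario sets. For mixed-integer linear constraints, they proved that each bound dominates an explicit big-M free relaxation. Equality holds under convex hull conditions, which are automatic when all variables are continuous. We give a short proof of both results under the original hypotheses, using only linear programming duality and a scaling identity. We also recover their bound comparisons, with one correction. Their comparison with the big-M relaxation is proved here for convex constraint functions and a convexified domain, and an example shows that it can fail if the integrality of the decision variables is retained.

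**Mathematics Subject Classification** 90C11 · 90C15 · 90C46

## 1 Introduction

The subject of this note is the chance-constrained stochastic program

$$
v^*=\min\Big\{c^\top x:\ x\in S,\ \sum_{i\in\mathcal N}p_i\,\mathbb I(x\in X^i)\ge 1-\epsilon\Big\}. \tag{1}
$$

Here $\mathcal N=\{1,\dots,N\}$ indexes the scenarios, $p$ is a probability vector, $0\le\epsilon<1$, and $\mathbb I$ is the indicator function. As in [1], the standing assumptions are that (i) $S\subseteq\mathbb R^n$ and all $X^i$ are compact, (ii) $X^i\subseteq S$ for all $i$, and (iii) problem (1) is feasible. The admissible choices of scenarios to satisfy form the set

$$
Z:=\Big\{z\in\{0,1\}^N:\ \sum_{i\in\mathcal N}p_iz_i\ge1-\epsilon\Big\}.
$$

Ahmed, Luedtke, Song and Xie [1] obtained two lower bounds for (1) by dual decomposition [3]: each scenario receives its own copy of $x$, and the equations between the copies are dualized. See [5] for a survey of related approaches. The main result of [1], its Theorems 6 and 7, identifies these bounds with the values of two extended formulations in the style of Balas [2], for linear constraints satisfying convex hull conditions.

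The proof in [1], the only one known to us, has three steps. It first invokes the convex hull characterization of a Lagrangian dual. It then removes the integrality of $x$ by taking products of convex combinations over the scenarios. Finally, it decomposes every point of the extended formulation into points with binary $z$. For the second bound, an analogous argument is sketched.

Our proof needs none of these steps. We dualize the same equations in the extended formulation and minimize over the continuous variables. What remains is affine in $z$, so its minima over $\operatorname{conv}(Z)$ and $Z$ agree. The two Lagrangian functions are therefore identical, and linear programming (LP) duality finishes the proof. The calculation allows empty scenario sets, so the second bound is handled by appending one row to the data.

The underlying ideas are known. The principle is Geoffrion's integrality property [4]. Lagrangian relaxations of hull reformulations of disjunctive programs were studied by Trespalacios and Grossmann [11] and by Papageorgiou and Trespalacios [6]. Optimizing out blocks of continuous variables to leave a linear problem in the indicators is used for convex hull results by Stephan [10] and by Wei, Gómez and Küçükyavuz [12]. Shafiee and Kılınç-Karzan [9, Proposition 1] prove a related conic result by decomposing points. The affine expression in $z$ appears in [1, Eq. (12)] itself, as a means of computing the dual function. Our contribution is to observe that this expression already proves both theorems.

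Section 2 defines the dual bounds, and Sect. 3 treats the bound comparisons. The main theorem is proved in Sect. 4, which is independent of Sect. 3. Section 5 concludes.

## 2 Lagrangian dual bounds

Write $\mathbf x=(x^1,\dots,x^N)\in\mathbb R^{nN}$ and $\bar c(\mathbf x)=\sum_ip_ic^\top x^i$. Let $H\mathbf x=h$ be a linear system equivalent to the nonanticipativity constraints $x^1=\dots=x^N$. For a linear function $f$ and a set $V\subseteq\mathbb R^{nN}$, put

$$
\begin{aligned}
\operatorname{Prim}(f,V)&:=\inf\{f(\mathbf x):\ \mathbf x\in V,\ H\mathbf x=h\},\\
\operatorname{Dual}(f,V)&:=\sup_\lambda\ \inf_{\mathbf x\in V}\{f(\mathbf x)+\lambda^\top(H\mathbf x-h)\}.
\end{aligned}
$$

We use the conventions $\inf\emptyset=+\infty$ and $0\cdot(+\infty)=0$.

### 2.1 The two nonanticipative duals

Without nonanticipativity, the copies range over

$$
U:=\Big\{\mathbf x\in S^N:\ \sum_ip_i\,\mathbb I(x^i\in X^i)\ge1-\epsilon\Big\}.
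$$

Since $p\ge0$ and $X^i\subseteq S$, this is a finite union of product sets:

$$
U=\bigcup_{z\in Z}\{\mathbf x:\ x^i\in X^i\text{ if }z_i=1,\quad x^i\in S\text{ if }z_i=0\}. \tag{2}
$$

Let $U(y):=\{\mathbf x\in U:c^\top x^i\le y\ \forall i\}$. The basic dual bound and the quantile-based dual bound are

$$
v_1^{LD}:=\operatorname{Dual}(\bar c,U),\qquad v_2^{LD}:=\inf\{y:\operatorname{Dual}(0,U(y))=0\}. \tag{3}
$$

These are definitions (8) and (17) of [1], where $y+\operatorname{Dual}(0,U(y))$ is called $\omega_2(y)$.

### 2.2 Linear programming duality

The LP duality theorem [8, Chap. 7] states that a linear program and its dual have the same value, possibly infinite, unless both are infeasible. We use it in the following form. If $V$ is a polyhedron, and either $f=0$ or $V$ contains a solution of $H\mathbf x=h$, then

$$
\operatorname{Prim}(f,V)=\operatorname{Dual}(f,V). \tag{4}
$$

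To see this, note that the ordinary LP dual also dualizes the inequalities defining $V$. By weak duality, $\operatorname{Dual}(f,V)$ lies between its value and $\operatorname{Prim}(f,V)$. These two values agree, because either the primal is feasible or, when $f=0$, the zero multipliers are dual feasible.

## 3 Strength of the dual bounds

This section covers Theorems 2–5 of [1]. The arguments are condensed versions of those given there, and do not require linear constraints.

### 3.1 Comparing $v_1^{LD}$, $v_2^{LD}$ and the quantile bound

Let $\eta_i:=\inf\{c^\top x:x\in X^i\}$. The quantile bound $v^Q$ is the least $y$ such that $\sum_{i:\eta_i\le y}p_i\ge1-\epsilon$.

**Proposition 1** *Under assumptions (i)–(iii), $\max\{v_1^{LD},v^Q\}\le v_2^{LD}\le v^*$.*

*Proof* Suppose $\operatorname{Dual}(0,U(y))=0$. As $U(y)$ is compact, for every $\lambda$ there is an $\mathbf x\in U(y)$ with $\lambda^\top(H\mathbf x-h)\le0$. This point has $\bar c(\mathbf x)\le y$, so $v_1^{LD}\le y$. The scenarios with $x^i\in X^i$ have $\eta_i\le y$ and total probability at least $1-\epsilon$, so $v^Q\le y$.

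Finally, $N$ copies of an optimal solution of (1) form a point of $U(v^*)$ with $H\mathbf x=h$. Hence $\operatorname{Dual}(0,U(v^*))=0$. ∎

### 3.2 Comparing $v_1^{LD}$ and the big-M relaxation

Suppose that $X^i=\{x\in S:G_i(x)\le0\}$ and that $G_i(x)\le M_i$ on $S$. For a set $K$ on which the maps $G_i$ are defined, let

$$
v^C(M,K):=\inf\Big\{c^\top x:\ x\in K,\ G_i(x)\le M_i(1-z_i)\ \forall i,\ z\in[0,1]^N,\ p^\top z\ge1-\epsilon\Big\}.
$$

**Proposition 2** *If the components of every $G_i$ are convex and continuous on $\operatorname{conv}(S)$, then $v^C(M,\operatorname{conv}(S))\le v_1^{LD}$.*

*Proof* Let $V$ consist of the points $\mathbf x\in\operatorname{conv}(S)^N$ for which some $z\in[0,1]^N$ with $p^\top z\ge1-\epsilon$ satisfies $G_i(x^i)\le M_i(1-z_i)$ for all $i$. Then $V$ is compact and convex, and contains $U$. By the minimax theorem [7, Corollary 37.3.2], inf and sup commute for a biaffine function on a product of nonempty closed convex sets, one of which is bounded. Thus

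$$
v^C(M,\operatorname{conv}(S))=\operatorname{Prim}(\bar c,V)=\operatorname{Dual}(\bar c,V)\le\operatorname{Dual}(\bar c,U)=v_1^{LD}.\qquad\blacksquare
$$

Theorem 3 of [1] asserts that $v^C(M,S)\le v_1^{LD}$, with any integrality in $S$ retained, whenever the feasible region defining $v^C(M,S)$ has a full-dimensional convex hull. For convex $S$ and continuous convex $G_i$, Proposition 2 gives this with no condition on the dimension. For nonconvex $S$, the assertion can fail.

*Example 1* Let $S=\{0,1\}^3$, $c=\mathbf 1$, $N=3$, $p_i=1/3$, $\epsilon=1/4$, $G_i(x)=1-\sum_{j\ne i}x_j$ and $M_i=1$. If a binary $x$ violates scenario $i$, then $z_i=0$ and $p^\top z\le2/3<3/4$. The feasible region defining $v^C(M,S)$ is therefore

$$
\{x\in\{0,1\}^3:\mathbf 1^\top x\ge2\}\times\{z\in[0,1]^3:\mathbf 1^\top z\ge9/4\}.
$$

Its convex hull is full-dimensional, and $v^C(M,S)=v^*=2$.

However, with $e_j$ the unit vectors, $U$ contains both $(e_2,e_3,e_1)$ and $(\mathbf 1-e_2,\mathbf 1-e_3,\mathbf 1-e_1)$. Their midpoint satisfies $H\mathbf x=h$ and has $\bar c=3/2$. For every $\lambda$, one of the two points thus has Lagrangian value at most $3/2$, so $v_1^{LD}\le3/2<2$. The example also contradicts the equality $v_1^{LD}=v^*$ in [1, Proposition 4].

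## 4 Primal formulations for mixed-integer linear constraints

From now on, for some $0\le r\le n$, the sets $S$ and $X^i$ are the intersections of $\mathbb R^{n-r}\times\mathbb Z^r$ with the polyhedra

$$
P_S:=\{x:Dx\le d\},\qquad P^i:=\{x:A^ix\le b^i\}.
$$

As in [1], each system $A^ix\le b^i$ includes the rows $Dx\le d$.

### 4.1 The formulations

Consider the constraints

$$
A^iu^i\le b^iz_i,\quad Dw^i\le d(1-z_i)\quad\forall i\in\mathcal N,\qquad z\in\operatorname{conv}(Z), \tag{5}
$$

$$
c^\top u^i\le yz_i,\quad c^\top w^i\le y(1-z_i)\quad\forall i\in\mathcal N. \tag{6}
$$

The primal bounds, (20) and (23) in [1], are

$$
\begin{aligned}
z_1^{LP}&:=\inf\{c^\top x:\ u^i+w^i=x\ \ \forall i,\ (5)\},\\
z_2^{NLP}&:=\inf\{y:\ u^i+w^i=x\ \ \forall i,\ (5),\ (6)\}.
\end{aligned}
$$

For $K\subseteq\mathbb R^n$, write $K(y):=\{x\in K:c^\top x\le y\}$.

**Theorem 1** ([1, Theorems 6 and 7]) *Under assumptions (i)–(iii), and with $S$ and $X^i$ as above:*

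*(a) $z_1^{LP}\le v_1^{LD}$, with equality if $P_S=\operatorname{conv}(S)$ and $P^i=\operatorname{conv}(X^i)$ for all $i$.*

*(b) $z_2^{NLP}\le v_2^{LD}$, with equality if $P_S(y)=\operatorname{conv}(S(y))$ and $P^i(y)=\operatorname{conv}(X^i(y))$ for all $i$ and all $y\in\mathbb R$.*

*In particular, both equalities hold when $r=0$.*

### 4.2 Proof of Theorem 1

Let $W$ be the set of vectors $(u^i+w^i)_{i\in\mathcal N}$ arising from solutions of (5). For fixed $y$, define $W(y)$ in the same way from (5) and (6). Both sets are linear images of polyhedra, hence polyhedra. By definition,

$$
z_1^{LP}=\operatorname{Prim}(\bar c,W),\qquad z_2^{NLP}=\inf\{y:\operatorname{Prim}(0,W(y))=0\}. \tag{7}
$$

The next lemma does not use assumption (iii), and any of the sets $S$, $X^i$ in it may be empty.

**Lemma 1** *We have $U\subseteq W$. If $P_S=\operatorname{conv}(S)$, $P^i=\operatorname{conv}(X^i)$ for all $i$, and $Dx\le0$ only for $x=0$, then every linear function has the same infimum over $U$ and over $W$.*

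*Proof* For the inclusion, take $z$ as in (2) and set $u^i=z_ix^i$ and $w^i=(1-z_i)x^i$.

Now assume the additional hypotheses, and let $a(\mathbf x)=\sum_ia_i^\top x^i$. Put

$$
\zeta_i:=\inf_{x\in X^i}a_i^\top x=\inf_{x\in P^i}a_i^\top x,\qquad
\theta_i:=\inf_{x\in S}a_i^\top x=\inf_{x\in P_S}a_i^\top x.
$$

These values lie in $\mathbb R\cup\{+\infty\}$ because $S$ is bounded. For every $t\ge0$,

$$
\inf\{a_i^\top u:A^iu\le tb^i\}=t\zeta_i,\qquad \inf\{a_i^\top w:Dw\le td\}=t\theta_i. \tag{8}
$$

For $t>0$ this follows by rescaling, and for $t=0$ each system has only the zero solution. With $\varphi(z):=\sum_i\big(z_i\zeta_i+(1-z_i)\theta_i\big)$, we obtain

$$
\inf_Wa=\inf_{z\in\operatorname{conv}(Z)}\varphi(z)=\min_{z\in Z}\varphi(z)=\inf_Ua.
$$

The first equality follows from (8), since for fixed $z$ the vectors $u^i$ and $w^i$ in (5) are constrained separately. The second holds because $\varphi$ preserves convex combinations. This remains true if some $\zeta_i$ or $\theta_i$ is $+\infty$, as their coefficients are nonnegative. The third follows from (2). ∎

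*Proof of Theorem 1* (a) Repeating a feasible solution of (1) gives a point of $U\subseteq W$ with $H\mathbf x=h$. By (7), (4) and this inclusion,

$$
z_1^{LP}=\operatorname{Prim}(\bar c,W)=\operatorname{Dual}(\bar c,W)\le\operatorname{Dual}(\bar c,U)=v_1^{LD}.
$$

Under the convex hull conditions, $P_S$ is nonempty and bounded, so $Dx\le0$ only for $x=0$. By Lemma 1, the inner infima in the two duals agree for every $\lambda$, and equality follows.

(b) Fix $y$, and append the row $c^\top x\le y$ to $Dx\le d$ and to every system $A^ix\le b^i$. This replaces $U$ by $U(y)$ and $W$ by $W(y)$. Hence $U(y)\subseteq W(y)$ by Lemma 1, and (4) gives

$$
0\le\operatorname{Prim}(0,W(y))=\operatorname{Dual}(0,W(y))\le\operatorname{Dual}(0,U(y)). \tag{9}
$$

Every $y$ admissible in (3) is thus admissible in (7), so $z_2^{NLP}\le v_2^{LD}$.

Under the convex hull conditions, $P_S(v^*)$ is nonempty and bounded. So the system $Dx\le0$, $c^\top x\le0$, which does not involve $y$, has only the zero solution. Lemma 1 therefore makes the last inequality of (9) an equality for every $y$. The two sets of admissible $y$ coincide, and $z_2^{NLP}=v_2^{LD}$. ∎

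## 5 Conclusion

Both primal characterizations in [1] follow, under their original hypotheses, from LP duality and the scaling identity (8). The proof does not describe the convex hull of the coupled set or decompose its points, and one lemma serves both duals. The comparisons with the quantile bound and between the two duals hold as stated in [1]. The comparison with the big-M relaxation holds for continuous convex constraint functions over $\operatorname{conv}(S)$, but can fail over $S$ itself.
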